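# On the Number of Samples Needed to Round the Semidefinite Relaxation of Nonconvex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often random hyperplane rounding attains the approximation bounds that it is known to satisfy in expectation. The constraints are diagonal quadratics without linear terms, the feasible set is nonempty and bounded, and an optimal solution of the basic SDP relaxation is rounded. For every small $\epsilon>0$ we construct an unweighted graph, of size polynomial in $1/\epsilon$, on which a rounded cut reaches $0.87856\ldots-\epsilon$ times the maximum cut with probability only $O(\epsilon)$, whichever optimal SDP solution is used. Thus Markov's inequality is tight up to a constant factor, and the Goemans–Williamson algorithm needs $\Theta(1/\epsilon)$ independent hyperplanes in the worst case. The same order is optimal for Tseng's solution-dependent bound and for his high-probability estimate. In contrast, one hyperplane attains the $2/\pi$ bound of Nesterov and Ye, with no loss $\epsilon$, with probability bounded below by an absolute constant.

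**Key words.** Quadratic optimization, semidefinite programming relaxation, randomized rounding, Maximum Cut, spherical harmonics.

## 1 Introduction

We are concerned with the quadratic program

$$\min\ f^0(x)\quad\text{s.t.}\quad f^k(x)\le 0,\quad k=1,\dots,m, \tag{1}$$

where $x\in\Re^n$, $f^k(x)=x^TA^kx+(b^k)^Tx+c^k$ and $c^0=0$. Unless stated otherwise, we assume the following.

**Assumption 1** *For $k=1,\dots,m$, $A^k$ is diagonal and $b^k=0$. The feasible set of (1) is nonempty and bounded.*

This includes box constraints and the binary constraints $x_i^2=1$. The semidefinite programming (SDP) relaxation of (1) is

$$v_{\rm SDP}:=\min\{\langle B^0,X\rangle:\ \langle B^k,X\rangle\le0\ (k\ge1),\ X_{n+1,n+1}=1,\ X\succeq0\},\qquad B^k:=\begin{bmatrix}A^k&b^k/2\\(b^k)^T/2&c^k\end{bmatrix}. \tag{2}$$

Write $\rho_{\rm SDP}$ for the maximum over the same compact set. Let $X^*=[v_i^Tv_j]$ be an optimal solution of (2), and let $g$ be a standard Gaussian vector. Hyperplane rounding returns the feasible point

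$$\tilde x_i:=\|v_i\|\,{\rm sgn}(g^Tv_i)\,{\rm sgn}(g^Tv_{n+1}),\qquad i=1,\dots,n. \tag{3}$$

We recall three bounds on its expected value. For Maximum Cut, where $x$ is binary and $f^0(x)=-{\rm cut}(x)$, Goemans and Williamson [5] proved

$${\rm E}[{\rm cut}(\tilde x)]\ge\alpha\cdot{\rm maxcut},\qquad \alpha:=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.87856\ldots \tag{4}$$

For a general objective, the work of Nesterov [10] and Ye [15], in the form given by Tseng [12, Theorem 2], yields

$${\rm E}[f^0(\tilde x)]\le\frac2\pi v_{\rm SDP}+\Big(1-\frac2\pi\Big)\rho_{\rm SDP}. \tag{5}$$

Tseng [12, Theorem 3] also obtained a bound that was sharper in his examples:

$${\rm E}[f^0(\tilde x)]\le v_{\rm SDP}+\Big(1-\frac2\pi\Big)\delta,\qquad\delta:=\sum_{i\ne j}|B^0_{ij}X^*_{ij}|. \tag{6}$$

To pass from expectation to high probability, one allows a loss $\epsilon\in(0,1]$ and keeps the best of several independent samples. With $\Delta:=\sum_{i\ne j}|B^0_{ij}|\sqrt{X^*_{ii}X^*_{jj}}\ge\delta$, the events of interest are

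$${\rm cut}(\tilde x)\ge(\alpha-\epsilon)\,{\rm maxcut}, \tag{7}$$

$$f^0(\tilde x)\le{\rm E}[f^0(\tilde x)]+\epsilon\Delta, \tag{8}$$

$$f^0(\tilde x)\le v_{\rm SDP}+\Big(1-\frac2\pi+\epsilon\Big)\delta. \tag{9}$$

Tseng [12, Section 4] used Bernstein's inequality to show that $O(1/\epsilon^2)$ samples suffice for (8). Under Assumption 1, a standard argument gives $O(1/\epsilon)$. The variables ${\rm maxcut}-{\rm cut}(\tilde x)$ and $f^0(\tilde x)-v_{\rm SDP}$ are nonnegative, so (4), (6) and Markov's inequality show that each of (7)–(9) has probability at least $\epsilon/2$. Neither argument uses the optimality conditions for $X^*$, which strongly restrict the distribution of $f^0(\tilde x)$. This leaves open whether a bounded number of samples is always enough.

The answer depends on the bound. Our first result (Theorem 1) is that

$${\rm Prob}\Big[f^0(\tilde x)\le\frac2\pi v_{\rm SDP}+\Big(1-\frac2\pi\Big)\rho_{\rm SDP}\Big]\ge2\cdot10^{-6}. \tag{10}$$

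The constant is small, but it is independent of the dimension and the data, and no loss $\epsilon$ appears. Our main result (Theorem 2) is that nothing similar holds for (7)–(9). For each of these events we construct binary instances, of size polynomial in $1/\epsilon$, on which its probability is $O(\epsilon)$ for every optimal $X^*$. Hence the worst-case number of samples has the exact order $1/\epsilon$.

The closest earlier examples concern the constant $\alpha$. Karloff [7] gave graphs on which the expected ratio approaches $\alpha$. Feige and Schechtman [4] showed that the integrality ratio is $\alpha$, and that even the best hyperplane can have ratio arbitrarily close to $\alpha$. These results limit how far the ratio can exceed $\alpha$, but they do not make (7) unlikely. For that, nearly all hyperplanes must fall short of the mean while a rare set compensates. The number of hyperplanes needed to reach a given cut has been measured empirically [3], but we know of no earlier lower bound for (7) that grows as $\epsilon\to0$. Our lower bounds concern independent sampling and do not apply to derandomized rounding [8].

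In what follows, $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the spectral norm of a matrix, except that in Lemma 1 all tensors carry the Euclidean norm. Also, $\langle A,B\rangle={\rm tr}(AB)$. A correlation matrix is a positive semidefinite matrix with unit diagonal. Constants in $O(\cdot)$ are absolute.

## 2 Success Probability: The $2/\pi$ Bound

In this section we prove (10). Put $a:=\sqrt{2/\pi}$ and

$$\psi(z):=2a|z|-a^2z^2-a^2 .$$

The Hermite expansion of $\psi$ begins at degree four, and this allows us to compare second and fourth moments. Estimates of this type were obtained by Nourdin and Nualart [11] using Malliavin calculus. We give a direct proof with an explicit constant. The last step is the fourth moment method [2], which was applied to other SDP roundings in [6].

**Lemma 1** *Let $u_1,\dots,u_N$ be unit vectors, let $y_1,\dots,y_N\ge0$, and let $\xi:=\sum_iy_i\psi(g^Tu_i)$. Then ${\rm Prob}[\xi\ge0]\ge1/(4\cdot324^2)>2\cdot10^{-6}$.*

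**Proof.** We may assume that some $y_i$ is positive. Let $p_s$ be the $N(0,s)$ density, and let $\psi_t:=\psi*p_{1-t}$ for $0\le t<1$. Then $\psi_t$ is even, $\psi_0(0)=0$, and $\psi_t''=4ap_{1-t}-2a^2$. Since $p_1(0)=-p_1''(0)=a/2$ and $|p_s''|\le as^{-3/2}/2$, we have

$$\psi_0^{(j)}(0)=0\quad(j\le3),\qquad|\psi_0^{(4)}(0)|=2a^2,\qquad|\psi_t^{(4)}|\le2a^2(1-t)^{-3/2}. \tag{11}$$

Let $g_t$ be a standard Brownian motion with $g_1=g$, and define the tensors

$$M^j_t:=\sum_iy_i\,\psi_t^{(j)}(g_t^Tu_i)\,u_i^{\otimes j}.$$

By the heat equation and Itô's formula, these are martingales on $[0,1)$ with $dM^j_t=M^{j+1}_t\cdot dg_t$. Also $M^0_t\to\xi$ in $L^4$ as $t\to1$. By (11), $M^j_0=0$ for $j\le3$. In particular ${\rm E}[\xi]=0$. Set

$$\Gamma:=\|M_0^4\|^2=4a^4\sum_{i,l}y_iy_l(u_i^Tu_l)^4>0 .$$

Every term of this sum is nonnegative, so (11) gives $\|M_t^4\|^2\le\Gamma(1-t)^{-3}$ always. Jensen's inequality gives ${\rm E}\|M_t^4\|^2\ge\Gamma$. Four applications of the Itô isometry yield

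$${\rm E}[\xi^2]=\int_0^1\frac{(1-t)^3}6\,{\rm E}\|M_t^4\|^2\,dt\ge\frac\Gamma{24}.$$

Next let $q_j(t):=({\rm E}\|M_t^j\|^4)^{1/2}$. The drift of $\|M^j_t\|^4$ is at most $6\|M^j_t\|^2\|M_t^{j+1}\|^2$. Hence $(q_j^2)'\le6q_jq_{j+1}$, and so $q_j(t)\le3\int_0^tq_{j+1}$ for $j\le3$. Therefore

$$({\rm E}[\xi^4])^{1/2}\le3^4\int_0^1\frac{(1-t)^3}6\,\Gamma(1-t)^{-3}\,dt=\frac{81}6\Gamma\le324\,{\rm E}[\xi^2].$$

Since $\xi$ has mean zero, ${\rm E}[\max\{\xi,0\}]={\rm E}|\xi|/2$. The Cauchy–Schwarz and Hölder inequalities now give

$${\rm Prob}[\xi>0]\ge\frac{({\rm E}|\xi|)^2}{4{\rm E}[\xi^2]}\ge\frac{({\rm E}[\xi^2])^2}{4{\rm E}[\xi^4]}\ge\frac1{4\cdot324^2}.\qquad∎$$

Let $\rho_*$ be the maximum of $\langle B^0,X\rangle$ over all $X\succeq0$ with the same diagonal as $X^*$. It is at most $\rho_{\rm SDP}$, and also at most the refined quantity $\rho^0_{\rm SDP}$ of [12]. The next proof expands a square as in Rietz's method (see [1]), but uses complementary slackness in place of taking expectations.

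**Theorem 1** *Under Assumption 1, for any optimal solution $X^*$ of (2), the point (3) satisfies*

$$f^0(\tilde x)\le\frac2\pi v_{\rm SDP}+\Big(1-\frac2\pi\Big)\rho_*$$

*with probability at least $2\cdot10^{-6}$. In particular, (10) holds.*

**Proof.** Write $v_i=\|v_i\|u_i$ with $u_i$ a unit vector. Let $D:={\rm diag}[\|v_i\|]$, $Y:=[u_i^Tu_j]$ and $\bar B:=DB^0D$. For every correlation matrix $Z$, the matrix $DZD$ is feasible for (2). Thus $Y$ minimizes $\langle\bar B,\cdot\rangle$ over correlation matrices, and the maximum is $\rho_*$.

Both problems are strictly feasible. By SDP duality there are diagonal matrices $\Lambda_-\preceq\bar B\preceq\Lambda_+$ with

$${\rm tr}\,\Lambda_-=v_{\rm SDP},\qquad{\rm tr}\,\Lambda_+=\rho_*,\qquad(\bar B-\Lambda_-)Y=0 .$$

Put $P:=\Lambda_+-\bar B\succeq0$ and ${\rm diag}[y_i]:=\Lambda_+-\Lambda_-\succeq0$. The vector $z:=[g^Tu_i]$ lies in the range of $Y$, so $(Pz)_i=y_iz_i$. For $\hat x:=[{\rm sgn}\,z_i]$, the inequality $(\hat x-az)^TP(\hat x-az)\ge0$ becomes

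$$\hat x^TP\hat x\ge\sum_iy_i(2a|z_i|-a^2z_i^2)=\xi+\frac2\pi(\rho_*-v_{\rm SDP}).$$

Since $f^0(\tilde x)=\hat x^T\bar B\hat x=\rho_*-\hat x^TP\hat x$, Lemma 1 finishes the proof. ∎

Tseng's bounds in expectation also allow nondiagonal constraints. Two examples with $x_1^2=x_2^2=1$ show why we exclude them.

First, minimize $-(x_1-x_2)^2$ subject to $(x_1-x_2)^2\le2-2\cos\theta$, with $\theta>0$ small. Then $X^*_{12}=\cos\theta$ and the right-hand side of (5) is negative, but $f^0(\tilde x)<0$ has probability $\theta/\pi$. So one additional convex constraint can destroy (10).

Second, minimize $x_1x_2$ subject to $-x_1x_2\le0$. Both functions have mean zero at $\tilde x$, but one of them equals 1 at every sample. So no number of samples gives (8) for two functions simultaneously when $\epsilon<1$.

## 3 Worst-Case Instances: Continuous Case

In this section we construct instances whose variables are indexed by the unit sphere of $\Re^7$. As in [4], we begin with rotation-invariant weights, for which all hyperplanes give the same value. We then perturb the weights without changing the optimal SDP solution. The perturbation worsens the rounded value outside a few small caps and leaves its mean unchanged.

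For a symmetric finite signed measure $\mu$ on pairs of unit vectors and a bounded Borel function $\phi$, define

$$F_\mu(g):=\int{\rm sgn}(g^Tu)\,{\rm sgn}(g^Tv)\,d\mu,\qquad Q_\mu(\phi):=\int\big(\phi(u)\phi(v)-u^Tv\,\phi(u)^2\big)\,d\mu .$$

For vector-valued functions, $Q_\mu$ is summed over the components. If $\|V(u)\|=1$ for all $u$, then

$$\int V(u)^TV(v)\,d\mu=\int u^Tv\,d\mu+Q_\mu(V). \tag{12}$$

Thus $Q_\mu\ge0$ certifies that $V(u)=u$ solves the relaxation, and $F_\mu(g)$ is then its rounded value.

For a Euclidean space $H$, let $\mu_t^H$ be the rotation-invariant probability measure on pairs of unit vectors of $H$ with inner product $t$. For functions on the sphere of $H$, let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure, and let $\Pi$ be the orthogonal projection onto the linear functions.

Let $\theta_*$ be the minimizer in (4), so that $t_*:=\cos\theta_*\in(-0.70,-0.68)$. We treat two cases together. Case A leads to (7) and (8). Case B has a small parameter $t>0$ and leads to (9).

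| | $\beta^H$ | $\theta$ | $\bar v$ | $\bar f$ |
|---|---|---|---|---|
| Case A | $\mu^H_{t_*}$ | $\theta_*$ | $t_*$ | $1-2\theta_*/\pi$ |
| Case B | $(\mu^H_{-t}-\mu^H_t)/(2t)$ | $\pi/2$ | $-1$ | $-2\arcsin(t)/(\pi t)$ |

In both cases $\int u^Tv\,d\beta^H=\bar v$, and $F_{\beta^H}(g)=\bar f$ whenever $g$ is not orthogonal to $H$.

We use the following facts about spherical harmonics [9], [14, Chapter IX]. For $d\ge3$, the spaces of harmonics of degrees $0,1,2,\dots$ on $\Re^d$ are pairwise inequivalent, absolutely irreducible representations of $O(d)$, and they decompose $L^2$ of the sphere. Restricted to $O(d-1)$, the space of degree $j$ contains each of the degrees $0,\dots,j$ once. If $\dim H=d$ and $\phi_j$ is the component of $\phi$ of degree $j$, then

$$\int\phi(u)\phi(v)\,d\mu^H_t=\sum_jP_j(t)\|\phi_j\|_2^2,\qquad P_j(t)={\rm E}\big[(t+i\sqrt{1-t^2}\,\zeta)^j\big]. \tag{13}$$

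Here $\zeta\in[-1,1]$ has density proportional to $(1-\zeta^2)^{(d-4)/2}$, and ${\rm E}[\zeta^2]=1/(d-1)$.

**Lemma 2** *Let $\dim H\in\{6,7\}$, and in Case B let $t$ be below a suitable absolute constant. Then $Q_{\beta^H}(\phi)\ge\frac1{20}\|\phi-\Pi\phi\|_2^2$.*

**Proof.** In Case A, the coefficient of $\|\phi_j\|_2^2$ is $P_j(t_*)-t_*$. It exceeds 1 for $j=0$ and vanishes for $j=1$. For $j\ge2$, (13) gives $|P_j(t_*)|\le t_*^2+(1-t_*^2)/5<0.6$, so the coefficient exceeds $0.08$.

In Case B, the coefficient is 1 for even $j$ and $1-P_j(t)/t$ for odd $j$. It again vanishes for $j=1$. For odd $j\ge3$, differentiate (13) and use $P_j(0)=0$ to get

$$\frac{|P_j(t)|}t\le\eta_j(t):=\frac{j\,{\rm E}[w_t^{j-1}]}{\sqrt{1-t^2}},\qquad w_t:=\sqrt{t^2+(1-t^2)\zeta^2}.$$

Since $w_t$ increases with $|\zeta|$, it suffices to take $d=6$, where $\zeta$ has density $\frac34(1-\zeta^2)$. Each $\eta_j$ is continuous and increasing, and $\eta_j(0)=3/(j+2)\le3/5$. Moreover,

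$$jw_t^{j-1}\le\frac2{1-w_t^2}=\frac2{(1-t^2)(1-\zeta^2)},$$

so $\eta_j(1/2)\to0$ by dominated convergence. Hence, for small $t$, we have $\eta_j(t)\le2/3$ for all odd $j\ge3$. ∎

Let $\mathcal H$ be the space of homogeneous harmonic polynomials of degree 6 on $\Re^6$. For each unit vector $e$, it contains a polynomial equal to $Z(e^Tx)$ on the sphere, where $Z$ is half the Gegenbauer polynomial $C_6^{(2)}$:

$$Z(\cos\omega)=8+15\cos2\omega+12\cos4\omega+7\cos6\omega. \tag{14}$$

The next lemma adds any element of $\mathcal H$ to the rounded value while preserving the first-order optimality conditions.

**Lemma 3** *Let $H=\Re^6$ and $\theta\in\{\theta_*,\pi/2\}$. There is an $O(6)$-equivariant linear map $Y\mapsto h_Y$, from $\mathcal H$ to the continuous symmetric functions on pairs at angle $\theta$, such that $\nu_Y:=h_Y\,\mu^H_{\cos\theta}$ has total mass zero and*

$$|Q_{\nu_Y}(\phi)|\le2\|h_Y\|_\infty\|\phi-\Pi\phi\|_2^2,\qquad F_{\nu_Y}(g)=Y(g/\|g\|)\quad(g\ne0). \tag{15}$$

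**Proof.** Write $u=\cos\frac\theta2\,p-\sin\frac\theta2\,q$ and $v=\cos\frac\theta2\,p+\sin\frac\theta2\,q$. Under $\mu^H_{\cos\theta}$, the pair $(p,q)$ is a uniformly random orthonormal pair. Expand

$$y(\varphi):=Y(\cos\varphi\,p+\sin\varphi\,q)=\sum_{j=0,2,4,6}(a_j\cos j\varphi+b_j\sin j\varphi),\qquad b_0=0.$$

Exchanging $u$ and $v$ fixes $a_j$ and negates $b_j$. Averaging over rotations of $(p,q)$ in its own plane shows that ${\rm E}[a_j]=0$ for $j>0$ and ${\rm E}[a_ja_l]=0$ for $j\ne l$. By irreducibility, ${\rm E}[a_j^2]=N_j\|Y\|_2^2$ for constants $N_j$. These are positive by (14) with $e=p$. Since $\sin\theta\sin3\theta\ne0$, we can define

$$h:=\frac{3a_2}{N_2\sin\theta}-\frac{a_6}{N_6\sin3\theta}.$$

Then ${\rm E}[h]=0$, ${\rm E}[hb_j]=0$, and

$${\rm E}[ha_j]\sin(j\theta/2)=3\|Y\|_2^2,\quad0,\quad-\|Y\|_2^2\qquad\text{for }j=2,4,6,\text{ respectively}. \tag{16}$$

We show that a fixed multiple of $h$ has the required properties. Let $\nu:=h\,\mu^H_{\cos\theta}$.

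Consider the tangent field $w(u):={\rm E}[h\cdot(v-\cos\theta\,u)\mid u]$. For fixed $u$, the map $Y\mapsto w(u)\in u^\perp$ commutes with the stabilizer $O(5)$ of $u$. By the restriction rule, such maps form a one-dimensional space, spanned by the spherical gradient $Y\mapsto\nabla_SY(u)$. Hence $w=\kappa\nabla_SY$, and $\kappa$ is independent of $u$ by equivariance. By (16),

$$\kappa\,{\rm E}\|\nabla_SY(u)\|^2=\sin\theta\;{\rm E}[h\,y'(-\theta/2)]=\sin\theta\sum_jj\,{\rm E}[ha_j]\sin(j\theta/2)=0 .$$

Thus $w=0$. This says that linear functions lie in the kernel of the symmetric bilinear form associated with $Q_\nu$. So $Q_\nu(\phi)=Q_\nu(\phi-\Pi\phi)$, and the Cauchy–Schwarz inequality gives the first part of (15).

The function $F_\nu$ is continuous on the sphere and depends linearly and equivariantly on $Y$. It therefore equals $\kappa'Y$ there, for a constant $\kappa'$. It remains to show that $\kappa'\ne0$, for then $h_Y:=h/\kappa'$ works.

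Let $(r,\varphi)$ be the polar coordinates of the projection of $g$ onto the plane of $p,q$. Averaging $Y(g)$ over the other four coordinates applies $\exp(\nabla_\perp^2/2)$ to $Y$ and then sets those coordinates to zero. Since $Y$ is harmonic, the result is $\exp(-\nabla^2/2)(r^6y(\varphi))$, where $\nabla^2$ is the planar Laplacian. The radial factors of the frequencies $j=0,2,4,6$ are

$$r^6-18r^4+72r^2-48,\qquad r^6-16r^4+48r^2,\qquad r^6-10r^4,\qquad r^6 .$$

Since ${\rm E}[r^{2l}]=2^ll!$, their means are $0,16,-32,48$, that is, $-8j(-1)^{j/2}$. The signs of $g^Tu$ and $g^Tv$ differ when $\varphi$ is within $\theta/2$ of $\pm\pi/2$. Integration over $\varphi$ gives

$${\rm E}_g\big[Y(g)\,{\rm sgn}(g^Tu)\,{\rm sgn}(g^Tv)\big]=\frac{32}\pi\sum_ja_j\sin(j\theta/2).$$

Multiplying by $h$ and using (16), we get ${\rm E}[Y(g)F_\nu(g)]=\frac{64}\pi\|Y\|_2^2$. Thus $\kappa'\ne0$. ∎

We will place these perturbations in hyperplanes of $\Re^7$ whose normals lie near a few poles. Let $S$ be the unit sphere of $\Re^7$, with uniform probability measure $\sigma$. Fix $\tau\in(0,1/10]$, and put $T:=\tau^2$ and $s:=2\arctan\tau$.

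**Lemma 4** *Let $e,g\in S$ make an angle $r\in(s,\pi-s)$. Let $w$ be uniform among the points of $S$ at angle $s$ from $e$, and let $\omega$ be the angle between the projections of $e$ and $g$ onto $w^\perp$. Then ${\rm E}[Z(\cos\omega)]=\tau^6R_T(\cot^2r)$, where*

$$R_T(\chi):=-15+20T-7T^2+20(1+T)(9-7T)\chi-40(1+T)(3+7T)\chi^2 .$$

**Proof.** Write $w=\cos s\,e-\sin s\,o$ and $g=\cos r\,e+\sin r\,o'$, with unit vectors $o,o'\perp e$. The angle $\gamma\in[0,\pi]$ between $o$ and $o'$ has density

$$\frac8{3\pi}\sin^4\gamma=\frac1\pi\Big(1-\frac43\cos2\gamma+\frac13\cos4\gamma\Big). \tag{17}$$

The projection of $e$ onto $w^\perp$ has direction $\sin s\,e+\cos s\,o$. Hence $\omega$ is the argument of

$$\sin s\cot r+\cos s\cos\gamma+i\sin\gamma=\frac{c+z-T/z}{1+T},\qquad z:=\exp(i\gamma),\quad c:=2\tau\cot r .$$

Dividing this number by its conjugate gives

$$\exp(2i\omega)=1-(1+T)G(z),\qquad G(z):=\frac{1-z^2}{1+cz-Tz^2}.$$

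The denominator factors as $(1+\tau z\cot\frac r2)(1-\tau z\tan\frac r2)$. Since $s<r<\pi-s$, it has no zero in the closed unit disk. By (17),

$$I_j:=6\,{\rm E}[{\rm Re}\,G(z)^j]=\big(6[z^0]-4[z^2]+[z^4]\big)G^j,$$

where $[z^l]$ extracts a Taylor coefficient. The coefficients of $z^2$ and $z^4$ in $(1+cz-Tz^2)^{-j}$ are

$$d_2=jT+\binom{j+1}2c^2,\qquad d_4=\binom{j+1}2T^2+3\binom{j+2}3Tc^2+\binom{j+3}4c^4 .$$

Thus $I_j=6+4j+\binom j2-(4+j)d_2+d_4$, that is,

$$\begin{aligned}I_1&=10-5T+T^2+(3T-5)c^2+c^4,\\ I_2&=15-12T+3T^2+(12T-18)c^2+5c^4,\\ I_3&=21-21T+6T^2+(30T-42)c^2+15c^4 .\end{aligned}$$

Substituting into (14), we obtain

$$\begin{aligned}6\,{\rm E}[Z(\cos\omega)]&=252-60(1+T)I_1+33(1+T)^2I_2-7(1+T)^3I_3\\&=6T^3(-15+20T-7T^2)+30T^2(1+T)(9-7T)c^2-15T(1+T)(3+7T)c^4 .\end{aligned}$$

Finally, $c^2=4T\cot^2r$. ∎

The function $R_T$ changes sign, so we average over several poles. Since $T\le1/100$, for $\chi\ge0$ we have

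$$R_T(\chi)\le\bar R(\chi):=-14+181\chi-120\chi^2 .$$

Fix $g$ and let $e$ be uniform on $S$. Then $\chi=\cot^2r$ is distributed as the ratio of independent chi-square variables with 1 and 6 degrees of freedom. So ${\rm E}[\chi]=1/4$, ${\rm E}[\chi^2]=3/8$, and ${\rm E}[\bar R(\chi)]=-13.75$.

For a large constant $K_0$, the function $\max\{\bar R(\chi),-K_0\}$ therefore has mean at most $-2$. It extends continuously to all $(e,g)\in S\times S$. Averages over a finite equidistributed set of poles approximate this mean uniformly in $g$. We can thus fix $e_1,\dots,e_N\in S$, independently of $\tau$, such that

$$\frac1N\sum_{i=1}^NR_T(\cot^2r_i)\le-1\qquad\text{for all }g\in S\setminus\{\pm e_1,\dots,\pm e_N\}, \tag{18}$$

where $r_i$ is the angle between $g$ and $e_i$.

We now define the instance. Choose $i$ uniformly from $\{1,\dots,N\}$, and then choose $w\in S$ uniformly at angle $s$ from $e_i$. Let $H:=w^\perp$, and let $e'$ be the normalized projection of $e_i$ onto $H$. Let $Y$ be the harmonic equal to $-\lambda Z(e'^Tx)$ on the sphere of $H$. By equivariance, $\|h_Y\|_\infty$ does not depend on $i$, $w$ or $\tau$. We fix the absolute constant $\lambda>0$ so that $\|h_Y\|_\infty\le1/40$ in both cases. Set

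$$\mu:=\tfrac12\,\beta^{\Re^7}+\tfrac12\,{\rm E}_{i,w}\big[\beta^H+\nu_Y\big], \tag{19}$$

with $t:=\tau^4$ in Case B.

**Lemma 5** *For all sufficiently small $\tau$, the measure (19) has the following properties.*

*(a) $\int u^Tv\,d\mu=\bar v$, and $Q_\mu(\phi)\ge\frac1{40}\|\phi-\Pi\phi\|_2^2$ for all bounded Borel $\phi$ on $S$.*

*(b) ${\rm E}[F_\mu(g)]=\bar f$, and $F_\mu(g)\ge\bar f+\lambda\tau^6/2$ with probability $1-O(\tau^6)$.*

*(c) The marginal of $|\mu|$ is at most $O(\tau^{-5})\,\sigma$.*

*(d) In Case A, $\mu$ is a probability measure on $\{u^Tv=t_*\}$ whose marginal is at least $\sigma/2$. In Case B, $\int|u^Tv|\,d|\mu|\le1$.*

**Proof.** (a) Each $\nu_Y$ has mass zero and is supported at a single angle, which gives the equality. Lemmas 2 and 3 give $Q_{\beta^H+\nu_Y}\ge0$. Now apply Lemma 2 to the first term of (19).

(b) Each $F_{\nu_Y}$ has mean zero by (15). Outside $2N$ caps of radius $s$, whose total measure is $O(\tau^6)$, all the angles $r_i$ lie in $(s,\pi-s)$. There, (15), Lemma 4 and (18) give

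$$F_\mu(g)=\bar f-\frac{\lambda\tau^6}{2N}\sum_iR_T(\cot^2r_i)\ge\bar f+\frac{\lambda\tau^6}2 .$$

(c) Fix $i$, choose $w$, and then choose $u$ uniformly on the sphere of $H$. The law of $u$ is invariant under rotations fixing $e_i$. The variable $e_i^Tu=\sin s\;e'^Tu$ has density $O(1/\tau)$, supported in $[-\sin s,\sin s]$. Hence $u$ has density $O(1/\tau)$ with respect to $\sigma$. Also, the marginals of $|\beta^H|+|\nu_Y|$ and $|\beta^{\Re^7}|$ are at most $O(\tau^{-4})$ times the uniform measures on their spheres.

(d) In Case A, $\beta^H+\nu_Y=(1+h_Y)\mu^H_{t_*}$ is a probability measure. In Case B, $\nu_Y$ is supported on orthogonal pairs, while $|\beta^H|$ and $|\beta^{\Re^7}|$ have mass $1/t$ on $\{|u^Tv|=t\}$. ∎

## 4 Worst-Case Instances: Finite Case

We now pass to finite instances. Following [4], we merge the points of small cells. Lemma 5(a) then lets us control every optimal solution of the resulting relaxation.

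Given a small $\epsilon>0$, define $\tau$ by $\epsilon=\lambda\tau^6/8$. Partition $S$ into $n_0=O(\tau^{-258})$ Borel cells $C_i$ of diameter at most $\tau^{43}$, and set

$$W_{ij}:=\mu(C_i\times C_j).$$

The matrix $W$ is symmetric. Its diagonal is zero, because pairs in the support of $\mu$ are at distance at least 1. Choose one point in each cell, and let $\bar X$ be the Gram matrix of these points. By Lemma 5,

$$\langle W,\bar X\rangle\le t_*+O(\tau^{43})\quad\text{in Case A},\qquad\langle W,\bar X\rangle\le-1+O(\tau^{38})\quad\text{in Case B}. \tag{20}$$

In the next lemma, $\ell$ and $\ell'$ are independent and uniform on a finite set of labels.

**Lemma 6** *Let $V_\ell$ be Borel maps from $S$ to the unit sphere of $\Re^p$, $p\ge7$. Suppose ${\rm E}_\ell\int\|V_\ell(u)-Ju\|^2d\sigma=O(\tau^{36})$ for some $p\times7$ matrix $J$. Then there is a matrix $U$ with $U^TU=I$ and*

$${\rm E}_{\ell,\ell'}\int\big(\|V_\ell(u)-Uu\|+\|V_{\ell'}(v)-Uv\|\big)\,d|\mu|=O(\tau^{13}). \tag{21}$$

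*If, moreover, the numbers $c_{\ell\ell'}\in[0,2]$ have average 1, then*

$$\Phi(g):={\rm E}_{\ell,\ell'}\Big[c_{\ell\ell'}\int{\rm sgn}(g^TV_\ell(u))\,{\rm sgn}(g^TV_{\ell'}(v))\,d\mu\Big]$$

*satisfies, for small $\epsilon$,*

$${\rm E}[\Phi(g)]=\bar f+O(\tau^{13}),\qquad{\rm Prob}\big[\Phi(g)\ge\bar f+3\epsilon\big]=1-O(\epsilon). \tag{22}$$

**Proof.** The function $\|Ju\|-1$ has $L^2(\sigma)$ norm $O(\tau^{18})$. So $\|J\|=O(1)$, and $u^T(J^TJ-I)u$ also has $L^2(\sigma)$ norm $O(\tau^{18})$. All norms on symmetric $7\times7$ matrices are equivalent, so $\|J^TJ-I\|=O(\tau^{18})$. The polar decomposition $J=U(J^TJ)^{1/2}$ then gives $\|J-U\|=O(\tau^{18})$. The Cauchy–Schwarz inequality and Lemma 5(c) yield (21).

For unit vectors $x,x'$ at angle $\vartheta$,

$${\rm E}\,|{\rm sgn}(g^Tx)-{\rm sgn}(g^Tx')|=2\vartheta/\pi\le\|x-x'\|.$$

Thus (21) implies ${\rm E}\,|\Phi(g)-F_\mu(U^Tg)|=O(\tau^{13})$. In particular, this difference exceeds $\tau^7$ with probability $O(\tau^6)$. The vector $U^Tg$ is standard Gaussian in $\Re^7$, and $\lambda\tau^6/2=4\epsilon$. So (22) follows from Lemma 5(b). ∎

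**Theorem 2** *There are absolute constants $K$ and $\epsilon_0>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0]$.*

*(a) There is a simple unweighted graph with at most $\epsilon^{-K}$ vertices such that, for every optimal solution $X^*$ of its Maximum Cut relaxation (2), each of the events (7) and (8) has probability at most $K\epsilon$.*

*(b) There is an instance of (1) with constraints $x_i^2=1$, with $b^0=0$ and $n\le\epsilon^{-K}$, such that, for every optimal solution $X^*$ of (2), the event (9) has probability at most $K\epsilon$.*

**Proof.** (a) We use Case A, in which the entries of $W$ are nonnegative and sum to 1. We first plant a cut whose value is close to the SDP bound. Take $n=2Mn_0$ vertices $(i,\ell)$, where $\ell=1,\dots,2M$ and $M$ is chosen below. Define

$$t':=t_*+\tau^7<0,\qquad c_{\ell\ell'}:=1+t'(-1)^{\ell+\ell'},\qquad\hat W_{(i,\ell),(j,\ell')}:=\frac{c_{\ell\ell'}W_{ij}}{(2M)^2}.$$

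The entries of $\hat W$ sum to 1. The binary vector $x_{(i,\ell)}=(-1)^\ell$ has $x^T\hat Wx=t'$.

Next we remove the weights. Join each pair of vertices independently, with probability equal to the corresponding entry of $M^2\hat W$. These entries lie in $[0,1/2]$. A symmetric random matrix of order $n$, whose entries on and above the diagonal are independent, centered and bounded by 1, has norm $O(\sqrt n)$ with positive probability [13, Corollary 4.4.8]. So we can fix a graph whose adjacency matrix $A$ satisfies $\|A-M^2\hat W\|=O(\sqrt n)$. Take $M$ to be a large constant times $n_0^3\tau^{-86}$, rounded up. Then $n$ is polynomial in $1/\epsilon$, and

$$|\langle M^{-2}A-\hat W,X\rangle|\le O(n^{3/2}M^{-2})\le\tau^{43}\quad\text{for every correlation matrix }X. \tag{23}$$

Since ${\rm cut}(x)=(\mathbf 1^TA\mathbf 1-x^TAx)/4$, it follows that

$$4M^{-2}\,{\rm cut}(x)=1-x^T\hat Wx+O(\tau^{43}),\qquad4M^{-2}\,{\rm maxcut}\ge1-t_*-O(\tau^7). \tag{24}$$

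Let $X^*$ be any optimal solution of the relaxation. We omit its last row and column, which affect neither the objective nor the rounded cut. It minimizes $\langle A,X\rangle$ over correlation matrices. Comparing it with the solution that assigns the chosen point of $C_i$ to every vertex $(i,\ell)$, we obtain from (20) and (23) that

$$\langle\hat W,X^*\rangle\le t_*+O(\tau^{43}).$$

For $u\in C_i$, let $V_\ell(u)$ be the vector that $X^*$ assigns to $(i,\ell)$. Put

$$V_+:={\rm E}_\ell[V_\ell],\qquad V_-:={\rm E}_\ell[(-1)^\ell V_\ell],\qquad\eta:=\int\big(1-\|V_+(u)\|^2\big)\,d\mu\ge0 .$$

We have $\|V_+\|^2+\|V_-\|^2\le1$ pointwise, so $\int V_-(u)^TV_-(v)\,d\mu\le\eta$. Since $t'<0$,

$$\begin{aligned}\langle\hat W,X^*\rangle&=\int V_+(u)^TV_+(v)\,d\mu+t'\int V_-(u)^TV_-(v)\,d\mu\\&\ge Q_\mu(V_+)+t_*(1-\eta)+t'\eta\\&=t_*+Q_\mu(V_+)+\tau^7\eta .\end{aligned}$$

By Lemma 5(a), we conclude that $\|V_+-\Pi V_+\|_2^2=O(\tau^{43})$ and $\eta=O(\tau^{36})$. Also ${\rm E}_\ell\|V_\ell-V_+\|^2=1-\|V_+\|^2$ pointwise. By Lemma 5(d), the integral of this function against $\sigma$ is at most $2\eta$.

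Hence Lemma 6 applies with $Ju=(\Pi V_+)(u)$, and $\Phi(g)=\tilde x^T\hat W\tilde x$. Note that $1-\bar f=\alpha(1-t_*)$ and $1-t_*<1.7$. By (22) and (24), for small $\epsilon$ we have with probability $1-O(\epsilon)$ that

$$4M^{-2}\,{\rm cut}(\tilde x)\le\alpha(1-t_*)-3\epsilon+O(\tau^{43})<(\alpha-\epsilon)\,4M^{-2}\,{\rm maxcut}.$$

So (7) has probability $O(\epsilon)$. On the same event, (22) and (24) give

$$4M^{-2}\big(f^0(\tilde x)-{\rm E}[f^0(\tilde x)]\big)\ge3\epsilon-O(\tau^{13}).$$

Since $4M^{-2}\Delta=M^{-2}\mathbf 1^TA\mathbf 1\le1+\tau^{43}$, the event (8) also has probability $O(\epsilon)$.

(b) We use Case B, with $n=n_0$ and $A^0=W$. Let $X^*=[v_i^Tv_j]$ be optimal, and put $V(u):=v_i$ for $u\in C_i$. By (12) and (20),

$$v_{\rm SDP}=-1+Q_\mu(V)\le-1+O(\tau^{38}).$$

By Lemma 5(a), Lemma 6 applies with a single label, and $\Phi(g)=f^0(\tilde x)$. From (21) and Lemma 5(d),

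$$\delta\le\int|V(u)^TV(v)|\,d|\mu|\le1+O(\tau^{13}).$$

So the right-hand side of (9) is at most $-2/\pi+\epsilon+O(\tau^{13})$. On the other hand, $t=\tau^4$ gives $\bar f=-2/\pi-O(\tau^8)$. By (22), $f^0(\tilde x)\ge-2/\pi+3\epsilon-O(\tau^8)$ with probability $1-O(\epsilon)$. For small $\epsilon$, this excludes (9). ∎

On these instances, $L$ independent samples contain a success with probability at most $KL\epsilon$. On every instance satisfying Assumption 1, the Markov bound of Section 1 makes this probability at least $1-\exp(-L\epsilon/2)$. Thus, for each of (7)–(9), the worst-case number of samples needed to succeed with probability $1/2$ is $\Theta(1/\epsilon)$. Since $\epsilon\le n^{-1/K}$, Theorem 2(a) also gives arbitrarily large graphs on which $n^{\Omega(1)}$ hyperplanes are needed to reach the ratio $\alpha$ itself.

We have not tried to optimize the constants in either theorem, and the best constant in Theorem 1 may be far larger than ours. We also do not know whether Theorem 2(a) remains true when the triangle inequalities are added to (2).
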